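# RELIABLE BELIEF REVISION BY ENUMERATION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Kelly, Schulte and Hendricks characterized the discovery methods generated by AGM revision, showed that they can discover the truth whenever any method can, and represented the reliable ones whose conjectures are eventually true. We give short, self-contained proofs of all three results in the original setting, where data arrive in a fixed order and methods need not be computable. The proofs rest on one observation about listing a method's conjectures. One implication of the published representation, concerning uniform discovery, is false as printed. We prove it in corrected form, and as printed when there are only finitely many possible data.

## 1. REVISION AND ENUMERATION

A *belief reviser* changes her theory in accordance with the axioms of Alchourrón, Gärdenfors and Makinson (1985). An *enumerator*, in the manner of Gold (1967), keeps a fixed list of theories and believes the data together with the first theory they have not refuted. The reviser must be prepared to revise any theory by any proposition, whereas the enumerator need only read down her list. Yet on a stream of data the two behave alike, and for a simple reason: the reviser's own conjectures can serve as the list.

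We use this fact to simplify the main results of Kelly, Schulte and Hendricks (1997), henceforth KSH. These are the representation of the truly reliable AGM methods (their proposition 5), the characterization of all AGM methods (their proposition 2), and the theorem that AGM methods lose no power of discovery (their proposition 3). Their proofs depend on Grove's (1988) representation theorem, and the last two also depend on an appendix that constructs systems of spheres. We assume neither Grove's theorem nor any result of KSH.

Martin and Osherson (1997) and Baltag, Gierasimczuk and Smets (2016) construct reliable revisers when data may arrive in any order. The former use a well-ordering of theories, and the latter use plausibility orders that need not be well-founded. Bonanno (2012) characterizes the branching-time belief changes compatible with the AGM axioms on finite state spaces. We keep to the setting of KSH, and credit particular ideas where they are used.

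## 2. DISCOVERY METHODS

Let $\mathcal N$ be the set of infinite sequences of natural numbers, or *streams*. A *proposition* is a subset of $\mathcal N$, and two propositions *meet* if their intersection is nonempty. For a finite sequence $e$, the *fan* $[e]$ consists of the streams extending $e$. We write $\mathrm{lh}(e)$ for the length of $e$, $e^\frown q$ for $e$ followed by $q$, and $\varepsilon|m$ for the first $m$ entries of $\varepsilon$. We write $d\sqsubseteq e$ if $d$ is an initial segment of $e$. If $[d]$ meets $[e]$, then $d\sqsubseteq e$ or $e\sqsubseteq d$.

Fix a countable set $\Lambda$ of propositions closed under complementation, and let $\Lambda(\varepsilon)$ be the intersection of the members of $\Lambda$ containing $\varepsilon$. A *method* is any function $\delta$ from finite sequences to propositions.

**Definition 1** *Discovery of the Complete $\Lambda$ Truth*

1. $\delta$ succeeds *uniformly* $\iff$ for each $\varepsilon$ and all large $m$, $\emptyset\ne\delta(\varepsilon|m)\subseteq\Lambda(\varepsilon)$.
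2. $\delta$ succeeds *piecemeal* $\iff$ for each $\varepsilon$, each $\mathcal H\in\Lambda$ and all large $m$, $\delta(\varepsilon|m)\subseteq\mathcal H$ holds exactly if $\varepsilon\in\mathcal H$.
3. $\delta$ is *eventually true* $\iff$ for each $\varepsilon$ and all large $m$, $\varepsilon\in\delta(\varepsilon|m)$.

A successful method that is eventually true is said to succeed *truly*.

A method is *data retentive* if $\delta(e)\subseteq[e]$ for all $e$, and *consistent* if $\delta(e)$ meets $[e]$ for all $e$. It is *stubborn and timid* if it keeps an unrefuted conjecture and adds nothing to it but the data:

$$\text{if }\delta(e)\text{ meets }[e^\frown q],\text{ then }\delta(e^\frown q)=\delta(e)\cap[e^\frown q].\tag{S}$$

A proposition that meets $[e]$ meets the fan of each initial segment of $e$. So applying (S) one datum at a time yields:

$$\text{if }d\sqsubseteq e\text{ and }\delta(d)\text{ meets }[e],\text{ then }\delta(e)=\delta(d)\cap[e].\tag{$*$}$$

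## 3. LISTS

An *AGM operator* is a binary operation $+$ on propositions such that

(AGM 1) $\mathcal K+\mathcal P\subseteq\mathcal P$;

(AGM 2) $\mathcal K+\mathcal P\neq\emptyset$ whenever $\mathcal P\ne\emptyset$;

(AGM 3) $\mathcal K+\mathcal P=\mathcal K\cap\mathcal P$ whenever $\mathcal P$ meets $\mathcal K$;

(AGM 4) $\mathcal K+(\mathcal P\cap\mathcal Q)=\mathcal P\cap(\mathcal K+\mathcal Q)$ whenever $\mathcal P$ meets $\mathcal K+\mathcal Q$.

A *list* $L$ is a linearly ordered family of propositions, with repetitions allowed, such that for each nonempty $\mathcal P$ there is a first entry meeting $\mathcal P$. Let $L(\mathcal P)$ be the intersection of that entry with $\mathcal P$, and let $L(\emptyset)=\emptyset$. Every list satisfies:

$$\text{if }\mathcal P\text{ meets }L(\mathcal Q),\text{ then }L(\mathcal P\cap\mathcal Q)=\mathcal P\cap L(\mathcal Q).\tag{$\dagger$}$$

Indeed, the first entry meeting $\mathcal Q$ then meets $\mathcal P\cap\mathcal Q$, and no earlier entry does.

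**Proposition 1** *Let $L$ be a list, and let $L^{\mathcal K}$ be $L$ with $\mathcal K$ placed in front. Then $\mathcal K+\mathcal P=L^{\mathcal K}(\mathcal P)$ defines an AGM operator.*[1]

Proof: The first three axioms hold by definition, and the fourth is $(\dagger)$ for $L^{\mathcal K}$. □

Enumerate the finite sequences as $e_0,e_1,\ldots$ so that each precedes its proper extensions. For example, order them by length plus sum of entries, breaking the finitely many ties at each value arbitrarily. For any method $\alpha$, define the list

$$L_\alpha=\big(\alpha(e_0),\ \alpha(e_1),\ \alpha(e_2),\ \ldots,\ \mathcal N\big).$$

Here is the observation on which our proofs rest.

**Proposition 2** *If $\alpha$ is data retentive and consistent, then the first entry of $L_\alpha$ meeting $[e]$ is $\alpha(d)$ for some $d\sqsubseteq e$.*

Proof: Since $\alpha(e)$ meets $[e]$, the first such entry is $\alpha(d)$ for some $d$ enumerated no later than $e$. Thus $d$ does not properly extend $e$. But $[d]$ includes $\alpha(d)$ and so meets $[e]$. Hence $d\sqsubseteq e$. □

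## 4. AGM METHODS AS ENUMERATORS

**Definition 2** *AGM Methods*

$\delta$ is *sequentially* [*repetitively*] *AGM* $\iff$ $\delta(\emptyset)\ne\emptyset$ and there is an AGM operator $+$ such that for all $e$ and $q$,[2]

$$\delta(e^\frown q)=\delta(e)+[e^\frown q]\qquad\big[\,\delta(e^\frown q)=\delta(\emptyset)+[e^\frown q]\,\big].$$

The equivalence of the first three statements below is proposition 2 of KSH.

**Proposition 3** *For any method $\delta$, these are equivalent:*

1. *$\delta$ is data retentive, consistent, stubborn and timid.*
2. *$\delta$ is sequentially AGM.*
3. *$\delta$ is repetitively AGM.*
4. *For some list $L$, $\delta(e)=L([e])$ for all $e$.*

*When they hold, one may take $L=L_\delta$.*

Proof: (1) implies (4). By proposition 2, $L_\delta([e])=\delta(d)\cap[e]\neq\emptyset$ for some $d\sqsubseteq e$. By $(*)$, this set is $\delta(e)$.

(4) implies (2) and (3). We have $\delta(\emptyset)=L(\mathcal N)\ne\emptyset$. Take $+$ from proposition 1, and let $d\sqsubseteq e$. If $\delta(d)$ misses $[e]$, then $\delta(d)+[e]=L([e])$ by definition. Otherwise $\delta(d)+[e]=[e]\cap L([d])=L([e])$ by $(\dagger)$. So $\delta(d)+[e]=\delta(e)$ for *every* $d\sqsubseteq e$, which gives both (2) and (3).

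Each of (2) and (3) implies (1). Data retentiveness and consistency follow from (AGM 1), (AGM 2) and $\delta(\emptyset)\neq\emptyset$. Under (2), condition (S) is an instance of (AGM 3). Under (3), we have $\delta(e)=\delta(\emptyset)+[e]$ for all $e$, using (AGM 3) when $e$ is empty. Then (S) is (AGM 4) with $\mathcal Q=[e]$ and $\mathcal P=[e^\frown q]$. □

From now on we call these the *AGM methods*. The next result is proposition 3 of KSH. We borrow their idea of conjecturing single streams, and let the list decide when to keep a conjecture.[3]

**Proposition 4** *If some method succeeds uniformly [piecemeal], then some AGM method succeeds uniformly [piecemeal].*

Proof: Enumerate $\Lambda$ as $\mathcal H_0,\mathcal H_1,\ldots$ and give $\mathcal H_i$ weight $1$ [weight $2^{-i}$]. Let $\rho(\sigma,\tau)$ be the greatest weight of an $\mathcal H_i$ containing exactly one of the streams $\sigma,\tau$, or $0$ if there is none. Then $\rho$ is symmetric and obeys the triangle inequality. By definition 1, a method with singleton conjectures $\{z_e\}$ succeeds exactly if $\rho(z_{\varepsilon|m},\varepsilon)\to0$ for every $\varepsilon$.

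Let $\delta$ succeed. Choose $y_e\in\delta(e)$, taking any stream if $\delta(e)$ is empty. By definition 1, $\rho(y_{\varepsilon|m},\varepsilon)\to0$ for every $\varepsilon$. Choose $x_e\in[e]$ whose distance from $y_e$ is within $2^{-\mathrm{lh}(e)}$ of the infimum over $[e]$.[4] Since $\varepsilon\in[\varepsilon|m]$,

$$\rho(x_{\varepsilon|m},\varepsilon)\le 2\rho(y_{\varepsilon|m},\varepsilon)+2^{-m}\to0.$$

Put $\alpha(e)=\{x_e\}$ and $\gamma(e)=L_\alpha([e])$. By proposition 3, $\gamma$ is AGM. By proposition 2, $\gamma(\varepsilon|m)$ consists of one of the streams $x_{\varepsilon|k}$, and this stream lies in $[\varepsilon|m]$. Given $r>0$, only finitely many of the $x_{\varepsilon|k}$ are at distance $r$ or more from $\varepsilon$. These differ from $\varepsilon$, so they all lie outside $[\varepsilon|m]$ for large $m$. Hence $\gamma$ succeeds. □

## 5. THE TRULY RELIABLE AGM METHODS

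A *Grove system* $\Gamma$ is a set of propositions that forms a list when ordered by inclusion, has a least member, and has $\mathcal N$ as a member. For $\mathcal S\in\Gamma$, $\mathrm{core}(\mathcal S)$ is the union of the members of $\Gamma$ properly included in $\mathcal S$.

A stream $\varepsilon$ is a *limit point* of $\mathcal K$ if every $[\varepsilon|m]$ meets $\mathcal K$, and $\mathcal K$ is *closed* if it contains its limit points. A proposition *decides* $\mathcal H$ if it is included in $\mathcal H$ or in its complement. $\mathcal H$ is *clopen in* $\mathcal K$ if for each $\varepsilon\in\mathcal K$ there is an $n$ such that $\mathcal K\cap[\varepsilon|n]$ decides $\mathcal H$. $\Lambda$ is *jointly clopen in* $\mathcal K$ if for each $\varepsilon\in\mathcal K$ a single $n$ serves for all $\mathcal H\in\Lambda$.

The following is proposition 5 of KSH. The piecemeal statement is unchanged. In the uniform statement KSH require $n$ to be independent of $\varepsilon$, and the appendix shows why this must be amended.

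**Proposition 5** *$\delta$ is an AGM method that truly succeeds piecemeal [uniformly] $\iff$ some Grove system $\Gamma$ satisfies:*

(a) *$\delta(e)=\Gamma([e])$ for all $e$;*

(b) *$\mathrm{core}(\mathcal S)$ is closed for all $\mathcal S\in\Gamma$;*

(c) *for all $e$, each $\mathcal H\in\Lambda$ is clopen [$\Lambda$ is jointly clopen] in $\Gamma([e])$.*

Proof: Each clause corresponds to one property of $\delta$.

*$\delta$ is AGM $\iff$ some $\Gamma$ satisfies* (a). A Grove system is a list, so (a) makes $\delta$ AGM by proposition 3. Conversely, if $\delta$ is AGM, then $\delta(e)=L_\delta([e])$. Replace each entry of $L_\delta$ by its union with all earlier entries. This changes no value $L_\delta(\mathcal P)$, since the entries before the first one meeting $\mathcal P$ miss $\mathcal P$. The resulting sets form a Grove system.

*Given* (a), *$\delta$ is eventually true $\iff$* (b). Fix $\varepsilon$, and let $\mathcal S$ be the least member of $\Gamma$ containing it. Then $\varepsilon\in\delta(\varepsilon|m)$ exactly if no smaller member meets $[\varepsilon|m]$. So $\delta$ is eventually true on $\varepsilon$ exactly if $\varepsilon$ is not a limit point of $\mathrm{core}(\mathcal S)$. Now $\mathrm{core}(\mathcal S)$ is the largest core omitting $\varepsilon$, since the core of any larger member includes $\mathcal S$. So the condition says that $\varepsilon$ is a limit point of no core that omits it. Holding for all $\varepsilon$, this is (b).

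*Given* (a) *and* (b), *$\delta$ succeeds $\iff$* (c). Suppose $\varepsilon\in\delta(e)$. Then $\varepsilon$ extends $e$, and $(*)$ gives

$$\delta(\varepsilon|m)=\Gamma([e])\cap[\varepsilon|m]\quad\text{for all }m\ge\mathrm{lh}(e).$$

These conjectures decrease and contain $\varepsilon$, so whatever one of them decides is decided correctly and permanently. Thus $\delta$ succeeds on $\varepsilon$ exactly if the requirement in (c) holds for this $e$ and $\varepsilon$. Since $\delta$ is eventually true, every $\varepsilon$ belongs to some $\delta(e)$. □

## 6. A FURTHER APPLICATION

KSH leave open whether true piecemeal success, when possible at all, is possible for an AGM method. Lists give a short answer.[5]

**Proposition 6** *If some method truly succeeds piecemeal, then some AGM method does.*

Proof: Let $\delta$ truly succeed piecemeal, and put

$$\mathcal C_n=\{\tau:\ \delta(\tau|n)\cap\cdots\cap\delta(\tau|k)\ne\emptyset\text{ for all }k\ge n\}.$$

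Each $\mathcal C_n$ is closed, since non-membership is witnessed by an initial segment. These sets cover $\mathcal N$, since $\delta$ is eventually true. So $L=(\mathcal C_0,\mathcal C_1,\ldots)$ is a list, and $\gamma(e)=L([e])$ is AGM.

Fix $\varepsilon$, and let $\mathcal C_n$ be the first entry containing it. The finitely many earlier entries are closed and omit $\varepsilon$, so $\gamma(\varepsilon|m)=\mathcal C_n\cap[\varepsilon|m]$ for large $m$. These conjectures are true, and hence entail nothing false.

Now let $\varepsilon\in\mathcal H\in\Lambda$. For all large $m\ge n$ we have $\delta(\varepsilon|m)\subseteq\mathcal H$. If $\tau\in\mathcal C_n\cap[\varepsilon|m]$, then every $\delta(\tau|k)$ with $k\ge m$ meets $\delta(\tau|m)=\delta(\varepsilon|m)$, and so fails to entail the complement of $\mathcal H$. Since $\delta$ succeeds on $\tau$, it follows that $\tau\in\mathcal H$. Hence $\gamma(\varepsilon|m)\subseteq\mathcal H$ for large $m$. □

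## 7. LISTS AND SPHERES

The idea of favoring a method's earlier conjectures over its later ones is already in the appendix of KSH. There the conjectures are gathered, length by length, into nested spheres. The construction is checked by an induction with two cases, one of which contains a further argument by least counterexample. Sequential revision requires a second construction, with a system of spheres for each theory, and Grove's theorem then converts spheres into operators.

Keeping the conjectures separate removes most of this work. Proposition 2 and $(*)$ replace the inductive verification. One operator serves for both sequential and repeated revision, so the second construction disappears. Both uses of Grove's theorem disappear as well: operators come from proposition 1, and the spheres of proposition 5 are partial unions of $L_\delta$. Our treatment of clauses (b) and (c) follows the reasoning of KSH more closely, but proves the two directions together and absorbs their auxiliary proposition 4.

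The economy depends on the fact that two fans are either nested or disjoint. We make no claim about data arriving in arbitrary order, or about computable methods.

## APPENDIX: THE UNIFORM CLAUSE

In place of joint clopenness, KSH state the following condition.

(c′) For each $e$ there is an $n$ such that for all $\varepsilon\in\Gamma([e])$, the proposition $\Gamma([e])\cap[\varepsilon|n]$ decides every $\mathcal H\in\Lambda$.

Since (c′) implies (c), their sufficiency claim follows from proposition 5.

*Necessity fails.* Let $\Lambda$ consist of $\mathcal H=\{\varepsilon:\varepsilon(\varepsilon(0)+1)=0\}$ and its complement, and let $\delta(e)=[e]$. This AGM method is always true, and it decides $\mathcal H$ after $\varepsilon(0)+2$ data. So it truly succeeds uniformly. Any $\Gamma$ satisfying (a) has $\Gamma([\emptyset])=\mathcal N$. But for each $n$, the fan $[\varepsilon|n]$ leaves $\mathcal H$ undecided when $\varepsilon(0)=n$. Thus (c′) fails. The same example refutes part 2 of proposition 4 of KSH.

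*Necessity holds when the data come from a fixed finite set.* All our proofs apply unchanged in that setting. Let $\delta$ succeed uniformly, let $\Gamma$ satisfy (a), and suppose (c′) fails at $e$. The sequences $d\sqsupseteq e$ for which $\delta(e)\cap[d]$ leaves some member of $\Lambda$ undecided form an infinite, finitely branching tree. By König's lemma, this tree has an infinite branch $\varepsilon$. For $m\ge\mathrm{lh}(e)$, the set $\delta(e)\cap[\varepsilon|m]$ leaves something undecided, so it is nonempty and equals $\delta(\varepsilon|m)$ by $(*)$. None of these conjectures entails $\Lambda(\varepsilon)$, contrary to uniform success. □

## NOTES

[1] This is the easy half of Grove's theorem, without nesting. Operators that expand when they can and otherwise consult a fixed ranking were studied by Freund and Lehmann (1994, Theorem 2). See also (Areces and Becher, 1998).

[2] KSH assume tacitly that the initial theory is consistent. Both of their characterizations require this at the empty sequence.

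[3] Taking the first listed stream in each fan is a form of the *first return* recovery of Baire class one functions, due to Darji and Evans (1995). Lecomte (2003, Theorem 8) proves recoverability on a class of ultrametric spaces that includes $\mathcal N$. His theorem is a topological counterpart of proposition 4.

[4] This step also covers a case that the original proof passes over. KSH choose an arbitrary member of $[e]$ when $\delta(e)$ misses $[e]$, and that can destroy success. Let $\Lambda$ consist of the set $\mathcal H$ of binary streams and its complement. Let $\delta(e)=\mathcal H\setminus[e]$ for nonempty binary $e$, and $\delta(e)=\mathcal N\setminus\mathcal H$ otherwise. Then $\delta$ succeeds piecemeal, but along a binary stream the arbitrary choices may all fall outside $\mathcal H$.

[5] The passage from finitely many retractions to a countable closed cover is familiar from the backtrack games of descriptive set theory. See (Andretta, 2006).

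## REFERENCES

Alchourrón, C., Gärdenfors, P. and Makinson, D. (1985). "On the Logic of Theory Change: Partial Meet Contraction and Revision Functions," *Journal of Symbolic Logic* 50: 510–530.

Andretta, A. (2006). "More on Wadge Determinacy," *Annals of Pure and Applied Logic* 144: 2–32.

Areces, C. and Becher, V. (1998). "Iterable AGM Functions," ILLC Report LP-1998-09.

Baltag, A., Gierasimczuk, N. and Smets, S. (2016). "On the Solvability of Inductive Problems: A Study in Epistemic Topology," arXiv:1606.07518.

Bonanno, G. (2012). "Belief Change in Branching Time: AGM-consistency and Iterated Revision," *Journal of Philosophical Logic* 41: 201–236.

Darji, U. and Evans, M. (1995). "Recovering Baire 1 Functions," *Mathematika* 42: 43–48.

Freund, M. and Lehmann, D. (1994). "Belief Revision and Rational Inference," arXiv:cs/0204032.

Gold, E. M. (1967). "Language Identification in the Limit," *Information and Control* 10: 447–474.

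Grove, A. (1988). "Two Modellings for Theory Change," *Journal of Philosophical Logic* 17: 157–170.

Kelly, K., Schulte, O. and Hendricks, V. (1997). "Reliable Belief Revision," in *Logic and Scientific Methods*, ed. M. L. Dalla Chiara et al. Dordrecht: Kluwer.

Lecomte, D. (2003). "How Can We Recover Baire Class One Functions?" *Mathematika* 50: 171–198.

Martin, E. and Osherson, D. (1997). "Scientific Discovery Based on Belief Revision," *Journal of Symbolic Logic* 62: 1352–1370.
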